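# A Sharp Threshold on the Number of Activity Levels in Fitting Dose-Affinity-Response Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete models of transcription regulation assign each binding site one of a few activity levels, and the modeler chooses how many. In the dose-affinity-response model of Tanay and Shamir, fitting the response functions of all transcription factors together is NP-hard. We ask how many additional levels remove this hardness. Suppose that the topology, doses and affinities are given, that each gene has at most $D\ge2$ regulators, and that we compete with the best model having $k\ge2$ levels. We show that the critical number of levels is exactly $D(k-1)$. If a $k$-level model explains the data perfectly, a perfect model with $D(k-1)$ levels can be found in polynomial time, while finding one with $K$ levels is NP-hard whenever $k\le K<D(k-1)$. On noisy data, assuming the hardness of Unique Games, it is NP-hard to come within any constant factor of the best $k$-level error count using $D(k-1)$ levels. With one more level, a polynomial algorithm achieves the factor 4 for all $D$ and $k$, and the factor tends to 1 as further levels are added.

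## 1 Introduction

Tanay and Shamir [18] model transcription in three layers. Each transcription factor (TF) has a dose. A monotone dose-affinity-response (DAR) function turns this dose and the affinity of a binding site into a discrete activity level. The activities of a gene's sites then determine its expression through an arbitrary logic. They showed that a single DAR function can be optimized in polynomial time when the number of levels is fixed. They also showed that joint optimization is NP-hard, already with two levels and three regulators per gene. Their joint procedure therefore updates one TF at a time and guarantees only a local optimum.

The hardness proof requires the inferred model to use the same number of levels as the model that explains the data. Biology imposes no such requirement. If a system can be described with two levels, a description with three may be equally useful. In this work we ask what this freedom is worth: *how many levels must an efficient algorithm be allowed in order to compete with the best $k$-level model?*

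The closest earlier work concerns the separation of points, or the stabbing of boxes, by axis-parallel hyperplanes. Gaur et al. [7] and Călinescu et al. [3] approximate the total number of hyperplanes by rounding a linear program, a method that loses a factor equal to the dimension. Elbassioni et al. [5] recently used Unique Games to show that this factor is optimal for stabbing. Exact algorithms for separation in the plane appear in [11, 12]. These studies minimize a total over one set of axes and require every constraint to be met. In our problem each TF has its own budget, its thresholds move with affinity, different genes use different TFs, and the data need not be explainable at all. We also build on the theory of promise constraint satisfaction, in particular on the algorithms of [1, 2] and the dichotomy of Ficak et al. [6].

For genes with at most $D\ge2$ regulators and for $k\ge 2$, we locate the transition exactly, at $K^*=D(k-1)$ levels. With $k\le K<K^*$ levels, even noise-free data are NP-hard to fit. With $K^*$ levels, noise-free data can be fitted in polynomial time, but noisy data are hard to fit within any constant factor, assuming the hardness of Unique Games. With $K>K^*$ levels, we can find a model making at most $\min\{4,K/(K-K^*)\}$ times as many errors as the best $k$-level model. The same holds for the conditional entropy underlying the mutual information score, up to a factor $1+\varepsilon$. To our knowledge, these are the first global guarantees for joint DAR optimization.

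## 2 A model with a variable number of levels

We first recall the model of [18], keeping the activity alphabet separate from the expression alphabet. We then express its scores as losses and introduce the relaxation used by our algorithms.

### 2.1 The DAR model

An instance has a set $T$ of TFs, a set $V$ of genes, a set $S\subseteq T\times V$ of sites and a set $U$ of conditions. The sites of gene $g$ form the set $N(g)$, and we assume $1\le|N(g)|\le D$. Site $s$ has affinity $\alpha_s$, and TF $t$ has dose $d_t^u$ in condition $u$. Both are non-negative integers. Gene $g$ has a discrete expression rate $e_g^u$ in every condition of a set $U_g\subseteq U$. The data are **complete** if $U_g=U$ for all $g$.

**Definition 1** *A **$K$-level model** assigns to each TF $t$ a function $\delta_t(d,\alpha)$ with values in $\{0,\dots,K-1\}$, non-decreasing in both arguments. The **activity** of site $s=(t,g)$ in condition $u$ is $r_s^u=\delta_t(d_t^u,\alpha_s)$. Two conditions of $U_g$ lie in the same **cell** of $g$ if every site in $N(g)$ has the same activity in both.*

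### 2.2 Scoring a model

The logic of a gene makes one prediction per cell. For $Q\subseteq U_g$, let $n_j$ be the number of conditions in $Q$ with expression rate $j$. We use three losses $L_g(Q)$.

- The **error loss** is $|Q|-\max_j n_j$.
- The **entropy loss** is $\sum_j n_j\ln(|Q|/n_j)$.
- The **pair loss** is $\sum_{i<j}n_in_j$, the number of pairs in $Q$ with different rates.

The loss of a model is the sum of $L_g(Q)$ over all genes and all their cells. On complete data, minimizing the first two losses is equivalent to maximizing the consistency and mutual information scores of [18], respectively. All our approximation factors refer to losses. A model is **perfect** if expression is constant on every cell, which for each of the three losses means that its loss is zero.

A non-negative loss is **superadditive** if $L_g(Q\cup Q')\ge L_g(Q)+L_g(Q')$ for disjoint $Q,Q'$. This is clear for the pair loss. The other two are superadditive because each is the minimum of an additive cost, over predicted rates or over predicted distributions.

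**Definition 2** *In the **$(k,K)$ fitting problem** we seek a $K$-level model, and compare its loss with $OPT_k$, the least loss of a $k$-level model. An algorithm has **ratio** $c$ if its loss is always at most $c\cdot OPT_k$.*

Throughout, $D\ge2$ and $K\ge k\ge2$. We write $h=k-1$ and $K^*=Dh$.

### 2.3 Relaxed activities

Let $X$ be the polytope of real matrices $x=(x_s^u)$ with entries in $[0,h]$ such that $x_s^u\le x_{s'}^{u'}$ whenever $s,s'$ are sites of the same TF $t$, $\alpha_s\le\alpha_{s'}$ and $d_t^u\le d_t^{u'}$. The activities of any $k$-level model form an integer point of $X$.

Conversely, let $x\in X$ and let $\psi:[0,h]\to\{0,\dots,K-1\}$ be non-decreasing. Then the numbers $\psi(x_s^u)$ are the activities of a $K$-level model, which we denote $\psi(x)$. To see this, let $\delta_t(d,\alpha)$ be the largest $\psi(x_s^u)$ over sites $s$ of $t$ with $\alpha_s\le\alpha$ and conditions $u$ with $d_t^u\le d$, or 0 if there are none.

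The **width** of a non-empty set $Q\subseteq U_g$ is
$$w_g(Q)=\sum_{s\in N(g)}\Big(\max_{u\in Q}x_s^u-\min_{u\in Q}x_s^u\Big).$$
The doses determine where each maximum and minimum is attained, so the width is a linear function on $X$. At the activities of a model, the width is 0 if $Q$ lies in one cell and is at least 1 otherwise.

## 3 Model optimization

Each of our algorithms finds a point of $X$ and rounds it. All run in time polynomial in the size of the instance and in $D$, $k$ and $K$, and none requires complete data.

### 3.1 Noise-free data

Scaling a fractional solution by $D$, as in [7], gives a perfect model with $K^*+1$ levels. The top level is needed only to resolve an exact tie. As in the algorithms for promise problems in [1, 2], the existence of an integer solution lets us avoid that tie.

**Proposition 1** *In polynomial time one can either find a perfect $K^*$-level model or establish that no perfect $k$-level model exists.*

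**Proof:** Let $P$ be the set of $x\in X$ with $w_g(\{u,v\})\ge1$ whenever $e_g^u\ne e_g^v$. A perfect $k$-level model gives an integer point of $P$. Put $b=h-1/D$, which is not an integer.

We first find a point of $P$ with no entry equal to $b$. Number the entries $1,\dots,n$, and minimize and maximize each of them over $P$. If $P$ is empty, or some entry equals $b$ throughout $P$, then $P$ has no integer point and we stop. Otherwise we obtain $p^1,\dots,p^n\in P$ with $p^i_i\ne b$. For $\lambda>0$ consider
$$x=\sum_j\lambda^jp^j\Big/\sum_j\lambda^j\in P.$$
The equation $x_i=b$ says that $\lambda$ is a root of the non-zero polynomial $\sum_j(p^j_i-b)\lambda^j$. Hence some $\lambda\in\{1,\dots,n^2+1\}$ avoids all $n$ equations.

We round this $x$ by $\psi(a)=\min\{\lfloor Da\rfloor,Dh-1\}$, which has $K^*$ values. Suppose $e_g^u\ne e_g^v$. Since $g$ has at most $D$ sites, one of them satisfies $x_s^v\ge x_s^u+1/D$, after exchanging $u$ and $v$ if necessary. Thus $x_s^u\le b$, and by the choice of $x$ the inequality is strict. It follows that $\lfloor Dx_s^u\rfloor\le Dh-2$. As $\lfloor Dx_s^v\rfloor\ge\lfloor Dx_s^u\rfloor+1$, we get $\psi(x_s^v)>\psi(x_s^u)$. So $u$ and $v$ lie in different cells. ■

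### 3.2 Noisy data and one more level

With one additional level we can shift the rounding thresholds at random. Random shifting is a standard device (see, e.g., [5]). A separate analysis of each regulator would lose a factor proportional to $D$. We avoid this by averaging a condition's distances from the thresholds over all regulators of the gene.

**Proposition 2** *With $K^*+1$ levels, a polynomial algorithm achieves ratio 4 for the error loss, ratio $4+\varepsilon$ for the entropy loss (for any fixed $\varepsilon>0$), and ratio 1 for the pair loss.*

**Proof:** A *term* of gene $g$ gives each $u\in U_g$ a label $c(u)$ and a weight $\omega(u)\ge0$. Its value on $Q$ is the least weight that must be removed from $Q$ to leave at most one label. We first treat any loss that is a sum of polynomially many terms. The error loss has one term per gene.

For each term $i$ of gene $g$, introduce variables $z_i^u\ge0$. Minimize $\sum_{i,u}\omega_i(u)z_i^u$ subject to $x\in X$ and
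$$z_i^u+z_i^v+w_g(\{u,v\})\ge1\qquad\text{whenever }c_i(u)\ne c_i(v).\tag{1}$$
An optimal $k$-level model is feasible, with $z_i$ indicating the removed conditions. The optimum is therefore at most $OPT_k$.

Take an optimal solution, choose $\theta$ uniformly in $[0,1)$, and round by $\psi(a)=\lfloor Da+\theta\rfloor$. This uses $K^*+1$ levels. Let $y_s^u$ be the fractional part of $Dx_s^u+\theta$. The margin $m_s^u=\min\{y_s^u,1-y_s^u\}$ is uniform on $[0,1/2]$. Let $m_g^u$ be its average over $s\in N(g)$.

If $u$ and $v$ share a cell of $g$, then for every $s\in N(g)$,
$$D|x_s^u-x_s^v|=|y_s^u-y_s^v|\le|y_s^u-\tfrac12|+|y_s^v-\tfrac12|=1-m_s^u-m_s^v.$$
Summing over the at most $D$ sites gives $w_g(\{u,v\})\le1-m_g^u-m_g^v$. If also $c_i(u)\ne c_i(v)$, then (1) yields $z_i^u+z_i^v\ge m_g^u+m_g^v$. Consequently, removing all conditions with $m_g^u\le z_i^u$ leaves at most one label in each cell.

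We claim that $\Pr[m_g^u\le z]\le4z$. This is a known bound for averages of dependent uniform variables [16], and we include its proof. For $z>0$, let $Y$ be the average of $\max\{0,2z-m_s^u\}$ over $s\in N(g)$. Then $E[Y]\le\int_0^{2z}2(2z-a)\,da=4z^2$, and $m_g^u\le z$ implies $Y\ge z$. Markov's inequality gives the claim, and the case $z=0$ follows by taking a limit.

The expected loss is thus at most $4\,OPT_k$. The model changes at no more than $|S||U|$ values of $\theta$, so we can try every outcome and keep the best.

For the pair loss, use one term for each pair $u,v$ with different rates. Its labels are the rates, and its weights are 1 on the pair and 0 elsewhere. Some site has $D|x_s^u-x_s^v|\ge w_g(\{u,v\})$. The pair therefore shares a cell with probability at most $\max\{0,1-w_g(\{u,v\})\}\le z_i^u+z_i^v$. This gives ratio 1.

For the entropy loss we use a mixture representation of the kind given by Schervish [17]. With $a=n_j$ and $b=|Q|-n_j$, the contribution of rate $j$ is
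$$a\ln(1+b/a)=\int_0^\infty\frac{\min\{b,\lambda a\}}{(1+\lambda)^2}\,d\lambda .$$
Both sides vanish if $ab=0$, and for $a>0$ both have derivative $a/(a+b)$ in $b$. The range $\lambda>|U|$ contributes $\min\{b,|U|a\}/(1+|U|)$. Cut the remaining range at all fractions with numerator and denominator at most $|U|$. For each possible pair $(a,b)$, the same argument attains the minimum throughout a piece. Each piece thus contributes $\min\{\omega b,\omega'a\}$, where $\omega,\omega'$ depend only on the piece. This is a term with the labels "rate $j$" and "another rate". There are $O(|U|^2)$ terms per gene and rate. Approximating their weights by rationals to small relative error gives ratio $4+\varepsilon$. ■

### 3.3 Adding further levels

More levels improve the ratio, and they do so for every superadditive loss. The relaxation now has exponentially many constraints. We use the round-or-cut method of Carr et al. [4], which checks only the constraint needed by the current rounding.

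**Proposition 3** *Let $K>K^*$. For every integer-valued, polynomially computable superadditive loss, a polynomial algorithm achieves ratio $K/(K-K^*)$ with $K$ levels. For the entropy loss the same holds up to a factor $1+\varepsilon$, for any fixed $\varepsilon>0$.*

**Proof:** Fix an integer $Z\ge0$. For every choice of a partition $\mathcal P_g$ of each $U_g$, consider the linear inequality
$$\sum_g\sum_{Q\in\mathcal P_g}L_g(Q)\big(1-w_g(Q)\big)\le Z.\tag{2}$$
If $Z\ge OPT_k$, an optimal $k$-level model satisfies all these inequalities. Indeed, sets of width at least 1 contribute nothing positive. The other sets are disjoint subsets of cells, so by superadditivity they contribute at most $OPT_k$.

Let $\psi(a)=\min\{\lfloor Ka/h\rfloor,K-1\}$. For $x\in X$, every cell of the model $\psi(x)$ has width at most $Dh/K$ at $x$. If $x$ satisfies (2) for the partitions into these cells, the loss of $\psi(x)$ is therefore at most $ZK/(K-K^*)$.

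Run the ellipsoid method on the polytope defined by $x\in X$ and all inequalities (2). Given a separation oracle, this method finds a point of a rational polytope or proves it empty, in time polynomial in the dimension and the encoding length of a single inequality [8]. At each query point we check membership in $X$, and then the one inequality given by the cells of $\psi(x)$. If a check fails, we return the violated inequality. Otherwise we stop with the model $\psi(x)$, and call the run successful.

Every run with $Z\ge OPT_k$ is successful. Binary search up to $\sum_gL_g(U_g)$ finds a successful $Z$ such that $Z=0$ or the run for $Z-1$ fails. In both cases $Z\le OPT_k$, as required.

For the entropy loss, take a large integer $M$ and replace $L_g(Q)$ in (2) by a non-negative integer between $ML_g(Q)-2$ and $ML_g(Q)$. Every run with $Z\ge\lfloor M\cdot OPT_k\rfloor$ is then successful. A non-zero entropy loss is at least $2\ln2>1$, so the ratio grows by a factor of at most $M/(M-2)$. ■

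## 4 Hardness of using fewer levels

We now show that the numbers of levels in Propositions 1 and 2 cannot be reduced. In this section $D$, $k$ and $K$ are constants, and expression is binary.

Our two main reductions produce very simple data. A **step instance** with $n$ gaps has conditions $0,\dots,n$. Every TF has dose $u$ in condition $u$, and all affinities are 0. Each gene *switches* at one gap $\tau\in\{1,\dots,n\}$: its rate is 0 in conditions $u<\tau$ and 1 in the others. In particular, the data are complete.

TF $t$ has a *threshold* at $\tau$ if $\delta_t(\tau-1,0)<\delta_t(\tau,0)$. Choosing a $K$-level model amounts to choosing at most $K-1$ thresholds per TF. A gene is *explained* if one of its regulators has a threshold at the gap where it switches. Under each of our three losses, an explained gene has loss 0 and an unexplained gene has loss between 1 and $(n+1)^2$.

### 4.1 Below the critical number

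Let $k\le K<K^*$. Consider Boolean constraints of two types, in which variables may repeat.

- A **cover** lists $D$ variables. It is satisfied, both strongly and weakly, if at least one is true.
- A **budget** lists $K$ variables. It is strongly satisfied if at most $h$ entries are true, and weakly satisfied if at least one entry is false.

The **cover-budget problem** is to distinguish strongly satisfiable instances from those that are not weakly satisfiable.

A Boolean function is a *polymorphism* of such a problem if, applied coordinatewise to strongly satisfying tuples of one type, it always gives a weakly satisfying tuple. Ficak et al. [6, Theorem 1] proved that a promise problem with finitely many symmetric Boolean constraint types is NP-hard, unless its polymorphisms include a constant, all members of one of the following families, or the negations of all members of one family:

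- the maximum functions;
- the minimum functions;
- the parity functions of odd arity;
- the alternating thresholds, which are true when $y_1+\dots+y_l<y_{l+1}+\dots+y_{2l+1}$;
- for a rational $q\in(0,1)$, the functions that are true when $y_1+\dots+y_n>qn$, over all $n$ for which $qn$ is not an integer.

None of these exceptions applies to the cover-budget problem. The all-true cover tuple and the all-false budget tuple force $f(1,\dots,1)=1$ and $f(0,\dots,0)=0$, which excludes constants and the negated families. The maximum of the $K$ unit vectors violates a budget, and the minimum of the $D$ unit vectors violates a cover. Ternary parity and the ternary alternating threshold both map the cover tuples $(1,1)$, $(1,0)$, $(0,1)$, padded with zeros, to the zero tuple.

It remains to exclude the last family. Take $n$ large. If $q>1/D$, list $n$ unit vectors of length $D$ cyclically. Each coordinate has at most $n/D+1<qn$ ones, so a cover is violated. If $q\le1/D$, then $q<h/K$. List $n$ successive cyclic shifts of $1^h0^{K-h}$. Each coordinate has at least $h\lfloor n/K\rfloor>qn$ ones, so a budget is violated. The cover-budget problem is therefore NP-hard.

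A budget resembles a TF with a limited supply of thresholds. The difficulty is that a variable occupies different positions in different budgets, whereas a gene switches at a single gap. We handle this by placing a copy of every variable at every gap.

**Proposition 4** *Let $k\le K<K^*$. It is NP-hard to distinguish step instances having a perfect $k$-level model from those having no perfect $K$-level model.*

**Proof:** Take a cover-budget instance with $m\ge1$ budgets, and use $n=(K-1)m+1$ gaps. For every budget $(y_1,\dots,y_K)$ and every sequence of gaps $\tau_1<\dots<\tau_K$, create a TF. We say that it *represents* $y_j$ at $\tau_j$.

For every cover $(y_1,\dots,y_D)$, every gap $\tau$, and every choice of TFs $t_i$ representing $y_i$ at $\tau$, create a gene that switches at $\tau$ and has regulators $\{t_1,\dots,t_D\}$. The construction is polynomial, since $D$ and $K$ are fixed.

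Suppose that an assignment strongly satisfies the instance. Give each TF a threshold wherever it represents a true variable. No TF gets more than $h$ thresholds, and every gene is explained.

Conversely, take a perfect $K$-level model. For each gap $\tau$, define an assignment $\sigma_\tau$ in which $y$ is false exactly when some TF represents $y$ at $\tau$ but has no threshold there. Every $\sigma_\tau$ satisfies all covers. Otherwise the TFs witnessing that the variables of a cover are false would define an unexplained gene.

Suppose that all entries of a budget are true under each of $\sigma_{\tau_1},\dots,\sigma_{\tau_K}$, where $\tau_1<\dots<\tau_K$. The TF created for this budget and these gaps then has $K$ thresholds, which is impossible. Hence each budget fails to be weakly satisfied at no more than $K-1$ gaps. Since $n>(K-1)m$, some $\sigma_\tau$ weakly satisfies the whole instance. ■

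Like the reduction in [18], this one uses many TFs. If expression values may be missing, affinities allow a single TF to serve all the budgets.

**Proposition 5** *Let $k\le K<K^*$. On incomplete data, the distinction in Proposition 4 is NP-hard for instances with only $(D-1)K+1$ TFs.*

**Proof:** Number the budgets $1,\dots,m$, and call the $j$-th entry of budget $\beta$ *position* $(\beta,j)$. Create a gene for every cover $(y_1,\dots,y_D)$, every choice of positions $(\beta_i,j_i)$ occupied by $y_i$, and every choice of distinct TFs $t_1,\dots,t_D$. Its site for $t_i$ has affinity $m-\beta_i$. The gene is measured in two conditions of its own, with rates 0 and 1. In these conditions $t_i$ has doses $K\beta_i+j_i-1$ and $K\beta_i+j_i$, and all other TFs have dose 0.

Given a strongly satisfying assignment, define the same function for all TFs. For $d\le K(\beta+1)$, let $\delta(d,m-\beta)$ count the true positions $(\beta,j)$ with $K\beta+j\le d$. For larger $d$, let it be $h$. Treat affinities above $m-1$ as $m-1$. This function is monotone in the dose. It is also monotone in the affinity, since the function for $\beta+1$ is 0 up to dose $K(\beta+1)$, and beyond that dose the function for $\beta$ is $h$. A true variable of each cover separates the two conditions of each of its genes, so the model is perfect.

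Conversely, take a perfect $K$-level model. Say that $t$ *misses* $(\beta,j)$ if $\delta_t(\cdot,m-\beta)$ has equal values at doses $K\beta+j-1$ and $K\beta+j$. Make a variable false exactly when at least $D$ distinct TFs each miss one of its positions.

Every TF misses a position of every budget. By the pigeonhole principle, every budget has a position missed by $D$ TFs, so it is weakly satisfied. If all variables of a cover were false, we could greedily choose distinct TFs $t_i$ missing positions of $y_i$. The corresponding gene would have both conditions in one cell, a contradiction. ■

### 4.2 Noise at the critical number

A **unique game** is a bipartite multigraph $(A,B,E)$ with a permutation $\pi$ of $\{1,\dots,R\}$ on each edge. A labeling $\lambda$ of the vertices satisfies edge $(a,b)$ if $\pi(\lambda(b))=\lambda(a)$. The value of the game is the largest fraction of edges satisfied by one labeling. We use the following statement.

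**(UG)** *For every $\gamma\in(0,1/2)$ there is an $R$ for which it is NP-hard to distinguish games of value at least $1-\gamma$ from games of value at most $\gamma$.*

This was conjectured by Khot [9], and a proof appears in the recent preprint [15]. We keep it as an explicit hypothesis. One may assume that all vertices of $A$ have the same degree [10].

We also need a theorem of Mossel. The *influence* of coordinate $l$ on a function of independent variables is the expected variance of the function when all other coordinates are fixed. Fix a distribution on $\{0,1\}^D$ with equal marginals, whose support consists of all non-zero vectors. Let $y^1,\dots,y^D\in\{0,1\}^R$ be random strings whose $R$ columns are drawn independently from it.

**(M)** *For every $\mu>0$ there are $\eta,\Gamma>0$, independent of $R$, with the following property. If $f:\{0,1\}^R\to[0,1]$ has mean at least $\mu$ and all influences at most $\eta$, then $E\prod_if(y^i)\ge\Gamma$.*

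This is a special case of [14, Theorem 1.14]. That theorem applies when complementary non-empty groups of the $D$ bits have maximal correlation below 1. Correlation 1 would make a non-constant function of one group almost surely equal to a function of the other. This is impossible here, since the all-ones value of one group occurs together with every value of the other.

Our reduction follows the long-code scheme used for covering problems in [10, 13]. The new element is a small imbalance among $K^*$ gaps. Every TF must leave one gap without a threshold. We make the first gap slightly rarer than the others in the intended solutions. Heavily replicated genes at the other gaps then force any solution that does not encode a labeling to sacrifice the first gap.

**Proposition 6** *Assume (UG). For each of the three losses, achieving any constant ratio with $K^*$ levels is NP-hard. This holds even for step instances with $K^*+1$ conditions.*

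**Proof:** Put $K=K^*$ and fix a rational $\varepsilon\in(0,1)$. Let $\Omega$ be the family of $h$-element sets of gaps from $\{1,\dots,K\}$. Define a distribution $\nu$ on $\Omega$ as follows. With probability $1-\varepsilon$ choose a uniform set, and otherwise choose a uniform set avoiding gap 1. Gap 1 is then included with probability $(1-\varepsilon)/D$. Every other gap is included with the same probability $p$, where $1/D<p<1$.

For each gap $j$ we define a distribution $P_j$ on $\Omega^D$ whose marginals all equal $\nu$. To sample $P_1$, mark one uniform index with probability $1-\varepsilon$, and otherwise mark none. Draw the sets independently from $\nu$, conditioned on containing gap 1 if marked and on avoiding it if unmarked.

For $j\ge2$, fix a rational $p'$ with $1/D<p'<p$. First draw $D$ bits: set one uniformly chosen bit to 1, and set each other bit to 1 independently with probability $(Dp'-1)/(D-1)$. Each bit has mean $p'$, and the distribution meets the requirements of (M). Let $\nu_j$ be $\nu$ conditioned on containing $j$. Independently replace each bit 1 by a set drawn from $\nu_j$, and each bit 0 by a set drawn from $(\nu-p'\nu_j)/(1-p')$. The latter is a distribution of full support because $p'<p$.

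Under $P_j$, one of the $D$ sets contains $j$ with probability 1 if $j\ge2$, and with probability $1-\varepsilon$ if $j=1$.

*A bound on influences.* Fix $j\ge2$. Let $y\in\{0,1\}^R$ have independent bits of mean $p'$, and let $z\in\Omega^R$ be obtained by the replacement above. For $m:\Omega^R\to[0,1]$ put $\tilde m(y)=E[m(z)\mid y]$. We claim that the influences of $\tilde m$ sum to at most a constant $I$ independent of $R$ and $m$.

Let $\chi$ be a function of one bit with mean 0 and variance 1, and put $\xi(z_l)=E[\chi(y_l)\mid z_l]$. The set $z_l$ depends on the bit but does not determine it, so $\xi$ has mean 0 and norm $\rho\in(0,1)$. For $J\subseteq\{1,\dots,R\}$, the Fourier coefficient of $\tilde m$ at $\prod_{l\in J}\chi(y_l)$ is $c_J=E[m(z)\prod_{l\in J}\xi(z_l)]$. The functions $\rho^{-|J|}\prod_{l\in J}\xi(z_l)$ are orthonormal, so Bessel's inequality gives $\sum_J\rho^{-2|J|}c_J^2\le1$. The sum of the influences is $\sum_J|J|c_J^2\le\max_{i\ge1}i\rho^{2i}$. We take this bound as $I$; by symmetry it is the same for all $j\ge2$.

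*The instance.* Obtain $\eta,\Gamma$ from (M) with $\mu=1/(2DK)$, and let $W=\lceil1/\Gamma\rceil$. Apply (UG) with
$$\gamma<\min\Big\{\frac{\varepsilon}{DKW},\ \frac{\eta^2}{8KI}\Big\}.$$
Create a TF $(b,z)$ for every $b\in B$ and $z\in\Omega^R$. Write $(z\circ\pi)_l=z_{\pi(l)}$.

A random gene of type $j$ is generated as follows. Choose $a\in A$ uniformly, and choose $D$ independent uniform edges $(a,b_i)$ at $a$, with permutations $\pi_i$. Draw $z^1,\dots,z^D\in\Omega^R$ with independent columns from $P_j$. The gene switches at gap $j$, and its regulators are the TFs $(b_i,z^i\circ\pi_i)$.

All outcome probabilities have a common denominator $M$ of polynomial magnitude. For an outcome of probability $q$, include $qM$ copies of the gene if $j=1$, and $qMW$ copies otherwise. If a model leaves the random gene of type $j$ unexplained with probability $F_j$, its number of unexplained genes is $MF$, where
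$$F=F_1+W\sum_{j\ge2}F_j.$$

*Games of value at least $1-\gamma$.* Take an optimal labeling $\lambda$, and give TF $(b,z)$ the $h$ thresholds in $z_{\lambda(b)}$. With probability at least $1-D\gamma$ all sampled edges are satisfied. The threshold sets of the regulators are then $z^1_{\lambda(a)},\dots,z^D_{\lambda(a)}$, which have distribution $P_j$. This $k$-level model has $F\le\varepsilon+DKW\gamma\le2\varepsilon$.

*Games of value at most $\gamma$.* Consider any $K$-level model. Let $m_{b,j}(z)$ be 1 if TF $(b,z)$ has no threshold at $j$, and 0 otherwise. Let $m_{a,j}(z)$ be the average of $m_{b,j}(z\circ\pi)$ over the edges at $a$. Every TF misses a gap, so $\sum_jm_{a,j}\ge1$ pointwise. Conditioned on $a$, the random gene of type $j$ is unexplained with probability $F_j(a)=E\prod_im_{a,j}(z^i)$. For $j\ge2$ this equals $E\prod_i\tilde m_{a,j}(y^i)$.

Call $a$ *influential* if some coordinate $l$ has influence above $\eta$ on some $\tilde m_{a,j}$ with $j\ge2$, and label $a$ by such an $l$. Influences are convex and lie in $[0,1]$. Hence, for at least an $\eta/2$ fraction of the edges at $a$, coordinate $\pi^{-1}(l)$ has influence at least $\eta/2$ on $\tilde m_{b,j}$. Each $b$ has at most $2KI/\eta$ coordinates with influence at least $\eta/2$ on some $\tilde m_{b,j}$. Label $b$ by a random one of them, and label all remaining vertices arbitrarily. If half of $A$ were influential, the expected fraction of satisfied edges would be at least $\eta^2/(8KI)>\gamma$. So at least half of $A$ is not influential.

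Fix a vertex $a$ that is not influential. If $E[m_{a,j}]\ge\mu$ for some $j\ge2$, then (M) gives $WF_j(a)\ge1$. Otherwise $E[m_{a,1}]\ge1-K\mu=1-1/(2D)$. Since $\prod_im_i\ge1-\sum_i(1-m_i)$ for numbers in $[0,1]$, we then have $F_1(a)\ge1/2$. Averaging over $a$ gives $F\ge1/4$.

We conclude that $OPT_k\le2\varepsilon(K+1)^2M$ in the first case, while every $K$-level model has loss at least $M/4$ in the second. As $\varepsilon$ is arbitrary, any constant ratio would distinguish the two cases. ■

### 4.3 Matching the optimal number of errors

For the pair loss, $K^*+1$ levels suffice to do as well as the best $k$-level model. For the error loss, the ratio of Proposition 3 only tends to 1. The next result shows that it cannot reach 1.

**Proposition 7** *Assume (UG). For every fixed $K\ge k$, achieving ratio 1 for the error loss is NP-hard, even on complete data with two regulators per gene.*

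**Proof:** Choose $\gamma$ with $(K-1)^2\gamma<1-\gamma$. The TFs are the vertices of the game, and all affinities are 0. For each $(i,j)\in\{0,\dots,R\}^2$, create two conditions in which the TFs of $A$ have dose $i$ and those of $B$ have dose $j$. Thresholds are defined as before.

For every edge $(a,b)$ and label $l$, create a gene regulated by $a$ and $b$. Its rates in the two copies of $(i,j)$ are 0 and 1, except at the four corners of the square $\{\pi(l)-1,\pi(l)\}\times\{l-1,l\}$. At these corners both rates equal the parity of $i+j$.

Call the gene *matched* if $a$ has a threshold at $\pi(l)$ and $b$ has one at $l$. For a matched gene the four corners lie in different cells, and the loss is $(R+1)^2-4$. For an unmatched gene the corners fall into cells in pairs of opposite parity. Every cell is then balanced, and the loss is $(R+1)^2$.

If the game has value at least $1-\gamma$, a 2-level model matches at least $(1-\gamma)|E|$ genes. Conversely, given a $K$-level model, label every TF by a random one of its thresholds, or arbitrarily if it has none. The expected number of satisfied edges is at least the number of matched genes divided by $(K-1)^2$. If the value is at most $\gamma$, a $K$-level model therefore matches at most $(K-1)^2\gamma|E|$ genes. An algorithm with ratio 1 would distinguish the two cases. ■

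## 5 Results

Table 1 collects the three regimes. In the first row no finite ratio is attainable, since an algorithm with a finite ratio must return a perfect model whenever $OPT_k=0$.

| Levels allowed | Noise-free data | Error loss | Pair loss |
|---|---|---|---|
| $k\le K<K^*$ | NP-hard | any ratio NP-hard | any ratio NP-hard |
| $K=K^*$ | polynomial | constant ratio NP-hard, given (UG) | constant ratio NP-hard, given (UG) |
| $K>K^*$ | polynomial | ratio $\min\{4,K/(K-K^*)\}$ | ratio 1 |

*Table 1: Complexity of $(k,K)$ fitting with at most $D$ regulators per gene, where $D,k\ge2$ and $K^*=D(k-1)$. The entropy loss behaves like the error loss, with an additional factor $1+\varepsilon$ in the last row.*

Taking $K=k$ settles the question of perfect consistency in the original problem for all $D,k\ge2$. It is polynomial when $D=k=2$ and NP-hard in every other case. The hardness result of [18] is the case $D=3$, $k=2$. There a third level suffices for noise-free data, and a fourth gives ratio 4 on arbitrary data. For the three levels used in the galactose study of [18], the problem is already hard with two regulators per gene, and the critical number is $2D$.

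These guarantees concern the fit to the given data. Additional levels enlarge the regulation functions and may increase over-fitting when conditions are few, and we have not tested the algorithms experimentally. We leave open the best ratio for the error loss when $K>K^*$. We also do not know whether the critical number remains $D(k-1)$ when the data are complete and the number of TFs is bounded.
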